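# A Sharp Sample Threshold for Learning Lipschitz Mappings from One Bit of Error Feedback

Claude

*Autonomous unpublished manuscript*

A Preprint, January 2027

## Abstract

A learner that is only told whether its output was good enough appears much weaker than one that is shown the correct output. Meier, Dang-Nhu and Steger proved that such a learner can approximate a Lipschitz mapping from $d$ to $m$ dimensions with error $\varepsilon$ after $O(\varepsilon^{-d}\log n)$ random samples, where $n$ is a population size. Their constant is exponential in $m$, and their lower bound has no logarithm. Here, we close this gap, also when each feedback bit is flipped with probability $p<1/2$. For the mean error and Lipschitz constant $C$, the sample complexity is $m(1-2p)^{-2}(C/\varepsilon)^d$, up to factors depending only on $d$. For the uniform error, we determine the leading constant. If $p=0$ or $m=1$, there is a sharp threshold at

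$$\frac{2^{d-1}}{\omega_d\,\bigl(1-2\sqrt{p(1-p)}\bigr)}\Bigl(\frac C\varepsilon\Bigr)^d\ln\frac1\varepsilon$$

samples, where $\omega_d$ is the volume of the unit ball. In all other cases, this expression is correct within a factor $9/8$. In particular, for the uniform error, one reliable bit per sample is asymptotically as good as full supervision.

**Keywords** sample efficiency · one-bit feedback · Lipschitz mappings · sharp thresholds · gradient-free learning

## 1 Introduction

An animal that practises a movement is rarely shown the correct motor command. Often it only finds out whether an attempt succeeded, and even this signal can be wrong. How many samples does such poor feedback cost?

Meier, Dang-Nhu and Steger [1] studied this question for Lipschitz mappings $f:[0,1]^d\to[0,1]^m$. Their main theorem shows that a network with shrinking tuning curves reaches error $\varepsilon$ after $O(\varepsilon^{-d}\log n)$ samples, where the population size $n$ is at least of order $1/\varepsilon$. The network only needs to know whether its error exceeds a threshold. They also show that $\Omega(\varepsilon^{-d})$ samples are necessary. They define the error as a mean over the inputs, but their proof controls it at every input. We treat both notions.

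As an illustration, consider a robot arm that has to reach every target with precision $\varepsilon$. Even a teacher who reveals the correct joint angles cannot help at a target whose distance from all training targets exceeds $\varepsilon/C$. The training targets must therefore cover the workspace. When they first do so, the worst covered targets have very few samples nearby. A one-bit learner that is to keep up with the teacher can afford to waste almost none of them, although each sample has to serve all nearby targets at once. We show that this is possible.

The closest work besides [1] is that of Mao, Paes Leme and Schneider [2] on scalar Lipschitz functions with noiseless binary feedback. For $d\ge2$, their regret bound gives mean error $\varepsilon$ after $O(\varepsilon^{-d})$ samples. Zuo [3] allows corrupted bits, with a bound that is at least linear in their number. These results do not cover vector outputs, a constant noise rate or the uniform error. If exact values of $f$ are observed, the orders $\varepsilon^{-d}$ for the mean error and $\varepsilon^{-d}\log(1/\varepsilon)$ for the uniform error are known [4], and Penrose [5] determined the constant for covering the cube.

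Our main contribution is the exact leading constant for the uniform error under one-bit feedback, for all output dimensions without noise and for all noise levels with scalar outputs. In the remaining cases we determine it within a factor $9/8$. For the mean error, we remove the logarithm from the theorem of [1], reduce its dependence on $m$ from exponential to linear, and show that the resulting dependence on $\varepsilon$, $m$ and the noise is optimal.

## 2 Results

Fix dimensions $d,m\ge1$ (called $d_A,d_B$ in [1]), a constant $C>0$, a margin $\rho\in(0,1/2)$ and a noise level $p\in[0,1/2)$, all known to the learner. Let $\mathcal F$ be the class of mappings $f:[0,1]^d\to[\rho,1-\rho]^m$ that are $C$-Lipschitz for the Euclidean norms. A margin is also assumed in [1, Theorem 5].

For each sample, the learner sees an independent uniform input $x$ and chooses an output $y\in[0,1]^m$ and a threshold $\hat L\in\mathbb R$. It receives the bit $\mathbf 1\{\|y-f(x)\|\le\hat L\}$, flipped independently with probability $p$. In the end it returns a mapping $\hat f$. The *mean error* is $\int\|\hat f-f\|$ and the *uniform error* is $\sup\|\hat f-f\|$. All statements concern the limit $\varepsilon\to0$.

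**Theorem 1 (Mean error).** *Mean error $\varepsilon$ is reached with high probability after $c_d\,m(1-2p)^{-2}(C/\varepsilon)^d$ samples, where $c_d$ depends only on $d$.*

For the uniform error, let $q=1-p$ and

$$N_\varepsilon=\frac{2^{d-1}}{\omega_d}\Bigl(\frac C\varepsilon\Bigr)^d\ln\frac1\varepsilon,\qquad \Gamma_2=1-2\sqrt{pq},\qquad \Gamma_3=1-p^{1/3}q^{2/3}-p^{2/3}q^{1/3}.$$

We have $\frac89\Gamma_2\le\Gamma_3\le\Gamma_2$, and both equal $1$ if $p=0$. Put $\Gamma=\Gamma_2$ if $m=1$ and $\Gamma=\Gamma_3$ otherwise.

**Theorem 2 (Uniform error).** *Uniform error $\varepsilon$ is reached with high probability after $(1+o(1))N_\varepsilon/\Gamma$ samples.*

The lower bounds hold even if the learner may ask any yes/no question about $f(x)$.

**Theorem 3 (Lower bounds).** *Theorem 1 is optimal up to the value of $c_d$. Uniform error $\varepsilon$ requires $(1-o(1))N_\varepsilon/\Gamma_2$ samples. It requires $(1-o(1))N_\varepsilon$ samples even if every sample reveals $f(x)$ exactly.*

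Thus $N_\varepsilon/\Gamma_2$ is a sharp threshold whenever $p=0$ or $m=1$. Without noise, one-bit feedback, Euclidean error feedback and full supervision all have the threshold $N_\varepsilon$, whatever the output dimension. For $m\ge2$ and $p>0$, we do not determine the exact constant, and the two bounds differ by a factor of at most $9/8$. Formal statements and proofs are in the supplementary material.

## 3 Methods

Section 3.1 describes the algorithm for Theorem 1. It also supplies a rough first estimate to the algorithm for Theorem 2, which is described in Sections 3.2 and 3.3.

### 3.1 The perturbation algorithm

As in [1], the widths in input and output space shrink from phase to phase. Each input cell stores one output vector, perturbs it randomly and correlates the perturbation with the feedback.

Let $\gamma=1-2p$ and $r_s=\sqrt m\,2^{-s}$, and let $S$ be minimal with $25r_S\le\varepsilon$. Phase $s\ge1$ uses the coarsest dyadic grid on $[0,1]^d$ whose cells have side at most $r_s/(2C\sqrt d)$. Let $n_s$ be its number of cells. For a parameter $\delta\in(0,1]$ and a large absolute constant $c_0$, set

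$$\delta_s=\delta\,2^{-(d+5)(S-s)},\qquad M_s=c_0\gamma^{-2}(1+r_s/\rho)^2\bigl(m+\ln(1/\delta_s)\bigr).$$

**Algorithm 1.** Start with $w_0\equiv(\frac12,\dots,\frac12)$. For $s=1,\dots,S$:

1. Set $r=r_{s-1}$, $k=\min\{\rho,r\}$ and $T=4r+r^2/(2k)$. Take a Poisson number of samples with mean $n_sM_s$.
2. For each input $x$, draw $\xi\in\{\pm1\}^m$ and $U\in[-T,T]$ independently and uniformly. Output $y=w_{s-1}(x)+k\xi$ with threshold $\sqrt{mk^2-2kU}$, or with a negative threshold if the radicand is negative. From the feedback $b$, form $V=T(2b-1)\xi/\gamma$.
3. In each cell, let $\bar V$ be the average of these vectors, or $0$ if there are none. Let $w_s$ be the projection of $w_{s-1}+\bar V$ onto $\{v\in[\rho,1-\rho]^m:\|v-w_{s-1}\|\le r\}$.

Return $w_S$.

### 3.2 Blocks, conflicts and soft queries

We assume $p>0$ here; Section A.4 reduces $p=0$ to this case. Fix $\eta\in(0,1/2)$, and let $H=\lceil e^{1/\eta}\rceil$ and $W=\lceil d/\eta\rceil$. Let $\Lambda$ be the least multiple of $2H$ that is at least $(1+\eta)C/\varepsilon$. We multiply inputs by $\Lambda$ and outputs by $\Lambda/C$. Then $f$ is $1$-Lipschitz on $[0,\Lambda]^d$, and error $1+\eta$ suffices.

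For $i=1,\dots,W$, the $i$-th partition cuts $[0,\Lambda]^d$ wherever a coordinate lies in $2H(i+W\mathbb Z)$. Its closed pieces are called *blocks*. A facet of a block is *outer* if it lies in the boundary of $[0,\Lambda]^d$, and *inner* otherwise. A point of a block is *deep* in it if its distance from every inner facet is at least $H$. Each coordinate of a point is at distance less than $H$ from a cut of at most one partition. Hence every point is deep in a block of at least $W-d\ge(1-\eta)W$ partitions.

Each block $D$ will be given an axis-parallel cube $K_D\subset[0,\Lambda/C]^m$ that should contain $f(D)$. A *conflict* of $D$ is a tuple $\sigma=(z,h_0,\dots,h_m,\alpha_0,\dots,\alpha_m)$ such that

- $z$ is deep in $D$, the maps $h_i:D\to K_D$ are $1$-Lipschitz, and $\alpha$ is a probability vector;
- the points $h_i(z)$ all have the same distance from $\sum_i\alpha_ih_i(z)$, and this distance is at least $1$.

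Intuitively, a conflict is a family of candidates that must not all remain credible. The set $\mathcal C_D$ of conflicts is compact by the Arzelà–Ascoli theorem. Let $\sigma_x$ be the distribution that puts mass $\alpha_i$ on $h_i(x)$. For a probability measure $\nu$ on $\mathcal C_D$, let $\mu^\nu_x=\int\sigma_x\,d\nu(\sigma)$.

A *soft query* $Q=(y,r,\zeta)$, with $y\in K_D$, $r\ge0$ and $\zeta>0$, outputs $y$ with a threshold drawn uniformly from $[r,r+\zeta]$. The drawn threshold is then forgotten. Let $\theta_Q(b\mid u)$ be the probability of feedback $b$ if $f(x)=u$. It lies in $[p,q]$ and is continuous in $u$. The *gain* of $Q$ against a distribution $\mu$ on $K_D$ is

$$j(\mu,Q)=1-\sum_{b\in\{0,1\}}\exp\int\ln\theta_Q(b\mid u)\,d\mu(u).$$

By Jensen's inequality, it lies in $[0,1]$.

### 3.3 The conflict algorithm

Each block uses a finite set $\mathcal Q$ of soft queries, a finite set $\mathcal N$ of conflicts and a learning rate $\tau>0$. They are chosen in Section A.4 and, up to translation, do not depend on $\varepsilon$.

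**Algorithm 2.**

1. Run Algorithm 1 on at most $\eta\Lambda^d\ln\Lambda$ samples to obtain the cubes $K_D$.
2. Take a Poisson number of fresh samples with mean $\lambda\Lambda^d$, where
$$\lambda=\frac{(1+\eta)\,2^{d-1}\ln\Lambda}{(1-2\eta)^{d+1}\,\omega_d\Gamma}.$$
Assign each sample to its block in an independently and uniformly chosen partition.
3. Each block $D$ starts with the uniform distribution $\nu_1$ on $\mathcal N$. On its $t$-th input $x_t$, it asks a query $Q_t\in\mathcal Q$ that maximizes $j(\mu^{\nu_t}_{x_t},Q)$ and receives $b_t$. It then sets
$$\ell_t(\sigma)=\int\ln\theta_{Q_t}(b_t\mid u)\,d\sigma_{x_t}(u),\qquad \nu_{t+1}(\sigma)\propto\nu_t(\sigma)e^{\tau\ell_t(\sigma)}.$$
4. After the last sample, let
$$L_D(h)=\prod_t\theta_{Q_t}(b_t\mid h(x_t)),\qquad G_D=\max_{\sigma\in\mathcal C_D}\exp\sum_t\ell_t(\sigma).$$
5. Take a cubic grid, with spacing independent of $\varepsilon$, that has a point within distance $\eta$ of every input. For a grid point $z$, consider the blocks $D$ in which $z$ is deep. Call a $1$-Lipschitz map $h$ on $[0,\Lambda]^d$ *plausible at $z$* if $h(D)\subset K_D$ for these blocks and $\prod_DL_D(h)>\prod_DG_D$. Let $\hat f(z)$ be the center of the smallest closed ball containing all plausible values $h(z)$, or $0$ if there are none.
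6. At any other input, return the value at a nearest grid point.

## 4 Discussion

We first place our techniques in the literature, and then comment on bio-plausibility and on the role of the feedback.

### 4.1 Related techniques in machine learning and statistics

Coarse-to-fine refinement is used in [1, 2]. Algorithm 1 combines it with a reinforce-type update [6] and with the shrinking and randomized thresholds of one-bit compressed sensing [7, 8].

The number $N_\varepsilon$ is asymptotically the number of random balls of radius $\varepsilon/C$ that cover the cube [5, Corollary 4.5], and our count over the faces of the cube follows the same pattern. Disjoint cones with random signs are the standard lower bound construction for the uniform error, as in Korostelev's theorem for regression with Gaussian noise [9].

The quantity $-\ln(1-\Gamma_2)$ is Chernoff's exponent for two hypotheses [10], and $-\ln(1-\Gamma_3)$ is Berlekamp's zero-rate exponent of the binary symmetric channel with feedback [11]. Step 3 of Algorithm 2 plays a best response against exponential weights [12]. This is the no-regret route to Blackwell approachability [13], and related game strategies are known in active testing [14, 15, 16]. Shifted partitions go back to [17]. Our main new ingredients are two geometric inequalities, Properties 1 and 2 of Section A.4. They show that one query per input suffices against any mixture of conflicts, even if these are located at different points.

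### 4.2 Bio-plausibility

Algorithm 1 uses only quantities that are local to an input cell, together with the feedback bit. Unlike the network of [1], it stores output vectors instead of synaptic probabilities, and it varies the threshold between samples. Algorithm 2 serves to identify a limit. The sets $\mathcal Q$ and $\mathcal N$ are obtained by compactness, and we claim neither practicality nor a rate for the $o(1)$ term.

### 4.3 Functional role of the feedback

The two error measures are limited by different resources. The mean error is limited by the information per sample, so its cost is proportional to $m$. The uniform error is limited by rare regions that receive few or misleading samples. Richer feedback does not make such regions better covered, which explains why it does not lower the noiseless threshold.

### 4.4 Conclusion

The logarithm in the theorem of [1] can be removed for the mean error and is necessary for the uniform error. In the latter case we found the exact constant, except for noisy feedback with vector outputs. There the remaining factor of at most $9/8$ is an open problem.

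## References

[1] F. Meier, R. Dang-Nhu, and A. Steger. Adaptive tuning curve widths improve sample efficient learning. Preprint, 2019.

[2] J. Mao, R. Paes Leme, and J. Schneider. Contextual pricing for Lipschitz buyers. *NeurIPS*, 2018.

[3] S. Zuo. Corruption-robust Lipschitz contextual search. *ALT*, 2024. arXiv:2307.13903.

[4] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. On the power of random information. arXiv:1903.00681, 2019.

[5] M. D. Penrose. Random Euclidean coverage from within. arXiv:2101.06306, version of January 2022.

[6] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[7] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63, 2017.

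[8] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *Journal of the European Mathematical Society*, 23, 2021.

[9] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38, 1993.

[10] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

[11] E. R. Berlekamp. *Block coding with noiseless feedback*. PhD thesis, MIT, 1964.

[12] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

[13] J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[14] R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. arXiv:1906.10431, 2019.

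[15] D. Kartik, A. Nayyar, and U. Mitra. Fixed-horizon active hypothesis testing. arXiv:1911.06912, 2019.

[16] S. Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. Preprint, 2025.

[17] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

# Supplementary Material

## A Mathematical analysis

### A.1 Formal statement of the theorems

The parameters $d,m,C,\rho,p$ are fixed. *With high probability* means with probability tending to $1$ as $\varepsilon\to0$, uniformly over $f\in\mathcal F$. The positive constants $c_d,c_d'$ depend only on $d$. How small $\varepsilon$ has to be may depend on all parameters.

**Theorem 4 (Perturbation algorithm).** *With high probability:*

*(a) for $\delta=1$, Algorithm 1 has mean error at most $\varepsilon$ and uses at most $c_d\,m\gamma^{-2}(C/\varepsilon)^d$ samples;*

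*(b) for $\delta=n_S^{-2}$, it has uniform error at most $\varepsilon$ and uses at most $c_d\gamma^{-2}(C/\varepsilon)^d\ln(1/\varepsilon)$ samples.*

**Theorem 5 (Uniform error).** *For every $\eta_0>0$, some learner reaches uniform error at most $\varepsilon$ with high probability after at most $(1+\eta_0)N_\varepsilon/\Gamma$ samples.*

**Theorem 6 (Lower bounds).** *Consider any learner that asks one yes/no question about $f(x)$ per sample, with answers flipped independently with probability $p$.*

*(a) With at most $c_d'm\gamma^{-2}(C/\varepsilon)^d$ samples and $\varepsilon$ small, its worst-case probability of reaching mean error $\varepsilon$ is at most $1/2$.*

*(b) For every $\eta_0\in(0,1)$, with at most $(1-\eta_0)N_\varepsilon/\Gamma_2$ samples, its worst-case probability of reaching uniform error $\varepsilon$ tends to $0$. For $p=0$, this also holds if it observes $f(x)$.*

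A Poisson variable with diverging mean is within a factor $1+o(1)$ of its mean with high probability. It therefore suffices to bound the expected number of samples of our algorithms.

### A.2 Notation and preliminary lemmas

We write $|X|$ for Lebesgue measure. For $0<p<1/2$ and a distribution $\mu$ on a cube $K=K_D$, we use the following notation.

- $\psi(t)=1-p^tq^{1-t}-p^{1-t}q^t$, so that $\Gamma_2=\psi(1/2)$ and $\Gamma_3=\psi(1/3)$.
- $a(\mu)$ is the largest mass of a single point, and $\operatorname{sp}(\mu)=\min\{1,2(1-a(\mu))\}$ is the *spread* of $\mu$.
- $j^*(\mu)$ is the supremum of $j(\mu,Q)$ over the countably many soft queries with rational parameters, where $y$ is measured from a corner of $K$.

**Lemma 7 (The function $\psi$).** *On $[0,1]$, the function $\psi$ is concave, symmetric about $1/2$ and zero at $0$. Moreover, $\psi(t)\ge4t(1-t)\Gamma_2$. In particular, $\frac89\Gamma_2\le\Gamma_3\le\Gamma_2$.*

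*Proof.* With $\phi=\frac12\ln(q/p)$ and $v=1-2t$, we have $\psi(t)=1-\cosh(v\phi)/\cosh\phi$. This gives the first claims. The power series of $\cosh$ gives $\cosh(v\phi)-1\le v^2(\cosh\phi-1)$, and hence $\psi(t)\ge(1-v^2)\psi(1/2)$. □

**Lemma 8 (Splitting by balls).** *Let "ball" mean a closed ball, possibly of radius $0$, with center in $K$.*

1. *For every ball $I$, we have $j^*(\mu)\ge\psi(\mu(I))$.*
2. *If $a(\mu)\le2/3$, then some ball has mass in $[1/3,2/3]$.*
3. *We have $j^*(\mu)\ge\Gamma_3\operatorname{sp}(\mu)$.*

*Proof.* 1. Let $I$ have center $y$ and radius $r$. Choose rational queries with $y_n\to y$, $\zeta_n\to0$, $r_n\to r$ and $r_n\ge r+\|y_n-y\|$. Then $\theta_{Q_n}(1\mid u)$ tends to $q$ on $I$ and to $p$ outside $I$. The claim follows by bounded convergence.

2. If $a(\mu)\ge1/3$, take the largest atom. Suppose $a(\mu)<1/3$. The centers equidistant from two distinct points form a Lebesgue null set. By Fubini's theorem, there is thus $y\in K$ such that the pairs $u\ne u'$ equidistant from $y$ form a $\mu\otimes\mu$-null set. Every sphere $\Sigma$ around $y$ then satisfies
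$$\mu(\Sigma)^2=\sum_{u\in\Sigma}\mu(\{u\})^2\le a(\mu)\mu(\Sigma).$$
So the mass of a growing ball around $y$ has jumps smaller than $1/3$, and it takes a value in $[1/3,2/3]$.

3. If $a(\mu)\le2/3$, parts 1 and 2 give $j^*(\mu)\ge\Gamma_3$. Otherwise, the largest atom and concavity give $j^*(\mu)\ge\psi(1-a(\mu))\ge3(1-a(\mu))\Gamma_3$. □

The last lemma is needed only for the exact constant under noise.

**Lemma 9 (Two balls).** *Let $B,B'\subset\mathbb R^d$ be the open unit balls around $z,z'$. Write $r=\|x-z\|$ and $r'=\|x-z'\|$. For $s\in[0,1]$, let*
$$X=\{x: r,r'<1,\ r+r'\ge2-2s\},\qquad Y=\{x: r,r'\ge1,\ r+r'<2+2s\}.$$
*Then $|X|\le|B\setminus B'|+|Y|$.*

*Proof.* Let $\kappa=\|z-z'\|/2$. For $\kappa=0$, the claim is the convexity inequality $1-(1-s)^d\le(1+s)^d-1$. For $\kappa\ge1/2$, at most half of each chord of $B$ parallel to $z-z'$ lies in $B'$, so $|X|\le|B\cap B'|\le|B\setminus B'|$. Now let $0<\kappa<1/2$.

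*Case $d\ge3$.* Let $v$ be the distance of $x$ from the line through $z,z'$, and let $x_1$ be the coordinate along this line. Then $rr'\,dr\,dr'=2\kappa v\,dx_1\,dv$. Hence the image of Lebesgue measure under $x\mapsto(r,r')$ has density proportional to $rr'v^{d-3}$ on $\{|r-r'|\le2\kappa\le r+r'\}$. By Heron's formula,
$$16\kappa^2v^2=\bigl((r+r')^2-4\kappa^2\bigr)\bigl(4\kappa^2-(r-r')^2\bigr).$$
The reflection $(r,r')\mapsto(2-r',2-r)$ preserves area and the difference $r-r'$. On the image of $X$ it increases $r$ and $r'$, so it does not decrease the density. It maps the image of $X$ into that of $Y$, up to a null set. Thus $|X|\le|Y|$.

*Case $d\le2$.* Let $\mathcal E=\{r+r'<2+2s\}$. Since $|Y|\ge|\mathcal E|-\omega_d-|B\setminus B'|$, it suffices to show
$$|X|\le\max\{|B\setminus B'|,\ |\mathcal E|-\omega_d\}.$$
Note that $X\subset\{1-s\le\max(r,r')<1\}$. For $d=1$, this gives $|X|\le2s=|\mathcal E|-\omega_1$.

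For $d=2$ and $\kappa\le t\le1$, the curve $\{\max(r,r')=t\}$ has length $4t\arccos(\kappa/t)\le2\pi-4\kappa$. By the coarea formula, $|X|\le(2\pi-4\kappa)s$. If $s\le4\kappa/7$, then
$$|B\setminus B'|=4\int_0^\kappa\sqrt{1-t^2}\,dt\ge4\kappa\Bigl(1-\frac{\kappa^2}3\Bigr)\ge\frac{11}3\kappa\ge\frac{8\pi}7\kappa\ge|X|.$$
If $s>4\kappa/7$, then $\pi s^2+4\kappa s\ge(\frac{16\pi}{49}+\frac{16}7)\kappa^2\ge\pi\kappa^2$. The ellipse $\mathcal E$ has minor semi-axis $\sqrt{(1+s)^2-\kappa^2}$, so
$$|\mathcal E|-\pi\ge\pi(2s+s^2-\kappa^2)\ge(2\pi-4\kappa)s\ge|X|.\qquad\square$$

### A.3 Mean error

We prove Theorem 4. Call a cell of phase $s$ *good* if $\|w_s-f\|\le r_s$ on it. The whole cube is the only cell of phase $0$, and it is good. A cell *fails* if it is not good although its parent, the cell of the previous phase containing it, is good. The plan is to show that failures in early phases are very rare, while failures in late phases do little harm. We establish three properties.

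1. Given the earlier phases, the cells of phase $s$ fail independently, each with probability at most $\delta_s$.
2. If $\phi_s$ is the fraction of failing cells in phase $s$, the mean error is at most $r_S+6\sum_s\phi_sr_s$.
3. For both choices of $\delta$ and small $\varepsilon$, the expected number of samples is at most $c_d\gamma^{-2}(C/\varepsilon)^d(m+\ln(1/\delta))$.

*Property 1.* Disjoint cells receive independent Poisson samples. Fix a cell with a good parent, and let $e=f(x)-w_{s-1}(x)$ for $x$ uniform in the cell. Then $\|e\|\le r$. Expanding $\|k\xi-e\|^2$ shows that the unflipped bit is $1$ exactly if
$$U\le Z:=\langle\xi,e\rangle-\|e\|^2/(2k).$$
Hence $\mathbb EV=\mathbb E[\xi\tilde Z]$, where $\tilde Z$ is $Z$ clipped to $[-T,T]$. On the other hand, $\mathbb E[\xi Z]=\mathbb Ee$. We have
$$|Z-\tilde Z|\le(|\langle\xi,e\rangle|-4r)_+\le\langle\xi,e\rangle^2/(16r),\qquad \mathbb E\langle\xi,e\rangle^4\le3r^4.$$
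Testing against unit vectors and applying Cauchy–Schwarz gives $\|\mathbb EV-\mathbb Ee\|\le\sqrt3\,r/16<r/8$.

For a unit vector $u$, we have $|\langle V,u\rangle|=(T/\gamma)|\langle\xi,u\rangle|$, so $\langle V,u\rangle$ is sub-Gaussian with scale $T/\gamma$. Apply Hoeffding's inequality on a $1/2$-net of the sphere with at most $5^m$ points. Given $n$ samples in the cell, this yields
$$\Pr(\|\bar V-\mathbb EV\|>r/8)\le2\cdot5^m\exp(-an),\qquad a=c\gamma^2r^2/T^2\le1,$$
with an absolute constant $c>0$. The Poisson average of $\exp(-an)$ is at most $\exp(-aM_s/2)$. Since $T/r\le5(1+r_s/\rho)$, the probability is at most $\delta_s$ if $c_0$ is large enough.

Outside this event, $w_{s-1}+\bar V$ is within $r/4=r_s/2$ of the mean of $f$ over the cell. That mean lies in the convex set onto which we project, so $w_s$ is also within $r_s/2$ of it. As $f$ varies by at most $r_s/2$ on the cell, the cell is good.

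*Property 2.* If no cell containing $x$ fails, the error at $x$ is at most $r_S$. If the cell of phase $s$ fails, the error at $x$ was at most $r_{s-1}$ before that phase. Phase $t$ moves the estimate by at most $r_{t-1}$. So the final error is at most $3r_{s-1}=6r_s$.

*Property 3.* Write $i=S-s$, so that $r_s\ge2^i\varepsilon/50$. If $r_s\le\min\{\rho,C\}$, then
$$n_sM_s\le4c_0\gamma^{-2}\,2^{-di}\bigl(200C\sqrt d/\varepsilon\bigr)^d\bigl(m+\ln(1/\delta)+(d+5)i\bigr),$$
and these terms sum to the claimed order. There are boundedly many other phases. They use $O(\ln(1/\varepsilon))$ samples, which is negligible.

We now deduce the theorem. For (a), note that $n_s\ge2^{-di}n_S$ and $\delta_s\le4^{-i}$. By Property 1 and Chebyshev's inequality,
$$\Pr(\phi_s>2\cdot4^{-i})\le16^i\delta_s/n_s\le2^{-i}/n_S.$$
With probability at least $1-2/n_S$, none of these events occurs. Property 2 then bounds the mean error by $25r_S\le\varepsilon$. For (b), the expected number of failing cells is at most $\sum_sn_s\delta_s\le2/n_S$. Moreover, $m+\ln(1/\delta)=(2d+o(1))\ln(1/\varepsilon)$. In both cases, Property 3 bounds the number of samples. □

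### A.4 Uniform error

We prove Theorem 5. If $p=0$, the learner can flip the bits itself with a small fixed probability $p'$. Since $\Gamma\to1$ as $p'\to0$, it suffices to treat $p>0$.

We first justify step 1 of Algorithm 2. By Theorem 4(b), uniform error $R_0$ in the rescaled units costs at most $(c_d+o(1))\gamma^{-2}(\Lambda/R_0)^d\ln\Lambda$ samples. This is below $\eta\Lambda^d\ln\Lambda$ for a large constant $R_0$. Let $K_D$ be the cube of side $2(R_0+2HW\sqrt d)$ centered at the estimate at some point of $D$, shifted into $[0,\Lambda/C]^m$ if necessary. With high probability, $f(D)\subset K_D$ for all blocks. We condition on such an outcome of step 1.

Assume $\Lambda>4HW$, so that no block has two opposite outer facets. Let $D$ be a block with $k$ outer facets, and let $\nu$ be any probability measure on $\mathcal C_D$. We prove the following properties. The first two show that good queries exist against every mixture of conflicts. The third turns this into a bound for all conflicts simultaneously, and the fourth justifies the decoding.

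1. For every $m$, we have $\int_Dj^*(\mu_x^\nu)\,dx\ge(1-\eta)^d\,2^{-k}\omega_d\Gamma_3$.
2. For $m=1$, we have $\int_Dj^*(\mu_x^\nu)\,dx\ge2^{-k}\omega_d\Gamma_2$.
3. One can choose $\mathcal Q,\mathcal N,\tau$ and a constant $A\ge1$, independent of $\varepsilon$ and $f$, such that
$$\mathbb E\frac{G_D}{L_D(f)}\le A\exp\Bigl(-\frac\lambda W(1-2\eta)^d\,2^{-k}\omega_d\Gamma\Bigr).$$
4. If $f$ is plausible at a grid point $z$, then $\|\hat f(z)-f(z)\|\le1$.

These properties imply the theorem as follows. Suppose that exactly $k$ facets of $[0,\Lambda]^d$ are within distance $2HW$ of a grid point $z$. There are $O(\Lambda^{d-k})$ such points. The point $z$ is deep in between $(1-\eta)W$ and $W$ blocks, each with at most $k$ outer facets. These blocks receive independent Poisson samples. By Markov's inequality and Property 3,
$$\Pr(f\text{ is not plausible at }z)\le\prod_D\mathbb E\frac{G_D}{L_D(f)}\le A^W\Lambda^{-(1+\eta)2^{d-k-1}}.$$
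Since $(1+\eta)2^{i-1}>i$ for every integer $i\ge0$, a union bound shows that $f$ is plausible at all grid points with high probability. By Property 4, the uniform error is then at most $1+\eta$. The expected number of samples is at most
$$(\lambda+\eta\ln\Lambda)\Lambda^d=(1+O(\eta)+o(1))\,N_\varepsilon/\Gamma.$$
Taking $\eta$ small in terms of $\eta_0$ proves Theorem 5.

For Properties 1 and 2, reflect $D$ across its outer facets to obtain a box $\tilde D$ of volume $2^k|D|$. Extend all maps by reflection, and write $\mu_x=\mu_x^\nu$. The maps remain $1$-Lipschitz, and the integral over $\tilde D$ is $2^k$ times the integral over $D$. The ball of radius $H$ around any deep point of $D$ lies in $\tilde D$.

*Property 1.* We have $a(\mu_x)\le\int a(\sigma_x)\,d\nu$, and hence $\operatorname{sp}(\mu_x)\ge\int\operatorname{sp}(\sigma_x)\,d\nu$. By Lemma 8, it suffices to show for a single conflict $\sigma$ that
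$$\int_{\tilde D}\operatorname{sp}(\sigma_x)\,dx\ge(1-\eta)^d\omega_d.\tag{1}$$
Fix a unit vector $v\in\mathbb R^d$. For $t\in[0,H]$, put
$$u_i(t)=h_i(z+tv),\qquad w(t)=\operatorname{sp}(\sigma_{z+tv}),\qquad F(t)=\min_{c\in\mathbb R^m}\sum_i\alpha_i\|u_i(t)-c\|.$$
Let $\bar u=\sum_i\alpha_iu_i(0)$, and let $r\ge1$ be the common distance of the points $u_i(0)$ from $\bar u$. We claim that
$$F(0)=r,\qquad |F'|\le w\ \text{ almost everywhere},\qquad F(t)\le(r+t)w(t).\tag{2}$$

For the first claim, every $c$ satisfies
$$\sum_i\alpha_i\|u_i(0)-c\|\ge\frac1r\sum_i\alpha_i\langle u_i(0)-c,\ u_i(0)-\bar u\rangle=r,$$
with equality for $c=\bar u$.

For the second claim, note that $F$ and the $u_i$ are $1$-Lipschitz. At almost every $t$, they are all differentiable and $u_i(t)=u_l(t)$ implies $u_i'(t)=u_l'(t)$, because a zero of $u_i-u_l$ with nonzero derivative is isolated. Let $u_l(t)$ be a largest atom of $\sigma_{z+tv}$, with mass $a$. Since $F$ does not change under a common translation of the points,
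$$|F'(t)|\le\sum_i\alpha_i\|u_i'(t)-u_l'(t)\|\le2(1-a).$$
Together with $|F'|\le1$, this gives $|F'|\le w$.

For the third claim, all points $u_i(t)$ lie within $r+t$ of $\bar u$. The choice $c=\bar u$ gives $F(t)\le r+t$. The choice of a largest atom gives $F(t)\le2(1-a)(r+t)$.

Now suppose that $\int_0^Hw<1-\eta$. By (2), $F(t)\ge r-1+\eta\ge\eta r$ on $[0,H]$, and thus $w(t)\ge\eta r/(r+t)\ge\eta/(1+t)$. Then $\int_0^Hw\ge\eta\ln(1+H)\ge1$, a contradiction. So $\int_0^Hw\ge1-\eta$. As $0\le w\le1$ and $t^{d-1}$ is nondecreasing,
$$\int_0^Hw(t)\,t^{d-1}dt\ge\int_0^{1-\eta}t^{d-1}dt.$$
Integrating over $v$ gives (1).

*Property 2.* For $m=1$, a conflict consists of two functions with weights $1/2$. Let $g$ and $h$ be their pointwise minimum and maximum. These are $1$-Lipschitz, define the same $\sigma_x$, and satisfy $h(z)-g(z)\ge2$. In particular, $g<h$ on the open unit ball $B$ around $z$.

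Draw $(z,g,h)$ and $(z',g',h')$ independently from $\nu$. With all functions evaluated at $x\in\tilde D$, define
$$\Phi(x)=\begin{cases}1&\text{if }x\in B\cap B',\ h>g'\text{ and }h'>g,\\ 2/5&\text{if }x\in B\cap B'\text{ and one of these inequalities fails},\\ 0&\text{if }g=h=g'=h',\\ 4/5&\text{otherwise.}\end{cases}$$
By Fubini's theorem, it suffices to prove
$$j^*(\mu_x)\ge\Gamma_2\,\mathbb E\Phi(x)\quad\text{for every }x,\tag{3}$$
$$\int_{\tilde D}\Phi(x)\,dx\ge\omega_d\quad\text{for every pair of conflicts.}\tag{4}$$

*Proof of (3).* Fix $x$, and let $\beta$ be the infimum of $|2\mu_x(I)-1|$ over closed intervals $I\subset K_D$. By Lemmas 7 and 8, $j^*(\mu_x)\ge(1-\beta^2)\Gamma_2$. Let $t$ be a median of $\mu_x$, and put
$$c=\Pr(x\notin B),\qquad v=\Pr(g=h=t)\le c,\qquad \Delta=\Pr(x\in B\cap B',\ h\le g').$$
If $x\in B\cap B'$, the events $h\le g'$ and $h'\le g$ exclude each other. The second case in the definition of $\Phi$ therefore has probability $2\Delta$. The last two cases together have probability $2c-c^2$, and the third has probability at least $v^2$. Hence
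$$5(1-\mathbb E\Phi)\ge Z:=6\Delta+2c-c^2+4v^2.$$
We show that $Z\ge5\beta^2$, in three cases.

First, let $\beta>1/3$. By Lemma 8, $\mu_x$ has an atom of mass $a>2/3$, which must lie at $t$. Since $2a=\Pr(g=t)+\Pr(h=t)\le1+v$, we get $\beta\le2a-1\le v$. Thus $Z\ge c^2+4v^2\ge5\beta^2$.

Second, let $\beta\le1/3$ and $c\ge\beta$. Then $Z\ge2\beta-\beta^2\ge5\beta^2$.

Third, let $c<\beta\le1/3$. As $t$ is a median,
$$\beta\le2\mu_x((-\infty,t])-1\le\Pr(h\le t),$$
and in the same way $\beta\le\Pr(g\ge t)$. Let $c_1=\Pr(h\le t,\ x\notin B)$ and $c_2=\Pr(g\ge t,\ x\notin B)$. Then $c_1,c_2\le c$ and $c_1+c_2\le c+v$. Using independence and then $(c-c_1)(c-c_2)\ge0$, we obtain
$$\Delta\ge(\beta-c_1)(\beta-c_2)\ge(\beta-c)(\beta+c-c_1-c_2)\ge(\beta-c)(\beta-v).$$
Since $2c\ge6\beta c$, it follows that
$$Z-5\beta^2\ge\beta^2-6\beta v+6cv-c^2+4v^2.$$
The right side is concave in $c\in[v,\beta]$. It equals $(\beta-3v)^2$ at $c=v$ and $4v^2$ at $c=\beta$, so it is nonnegative. This proves (3).

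*Proof of (4).* Let $u=(g(z)+h(z))/2$ and $u'=(g'(z')+h'(z'))/2$. By symmetry, assume $u\ge u'$. With $r,r'$ as in Lemma 9, the Lipschitz property gives
$$h-g'\ge2+(u-u')-r-r',\qquad h'-g\ge2-(u-u')-r-r'.$$
Take $X$ and $Y$ from Lemma 9 with $s=\min\{1,(u-u')/2\}$. On $Y$ we have $r<3\le H$, so $Y\subset\tilde D$.

On $(B\cap B')\setminus X$, which is empty if $s=1$, both differences are positive, so $\Phi=1$. On $X$, we have $\Phi\ge2/5$. On $B\triangle B'$, one of the pairs has distinct values, and on $Y$ we have $h>g'$. So $\Phi=4/5$ on both of these sets. Using $\omega_d=|B\cap B'|+|B\setminus B'|$ and Lemma 9, we conclude that
$$\int_{\tilde D}\Phi\ge\omega_d+\tfrac35\bigl(|B\setminus B'|-|X|\bigr)+\tfrac45|Y|\ge\omega_d.$$

*Property 3.* Put $J_0=(1-2\eta)^d2^{-k}\omega_d\Gamma$, and fix $J$ strictly between $J_0$ and $(1-\eta)^d2^{-k}\omega_d\Gamma$. Enumerate the rational soft queries as $Q^1,Q^2,\dots$, and let
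$$I_n(\nu)=\int_D\max_{i\le n}j(\mu_x^\nu,Q^i)\,dx.$$
Each $I_n$ is continuous on the weakly compact set of probability measures on $\mathcal C_D$. By Properties 1 and 2, $I_n(\nu)$ increases to a limit larger than $J$. The increasing open sets $\{I_n>J\}$ thus cover this compact set, and one of them is the whole set. This gives a finite set $\mathcal Q$ with
$$\int_D\max_{Q\in\mathcal Q}j(\mu_x^\nu,Q)\,dx>J\quad\text{for all }\nu.\tag{5}$$

Choose $\delta>0$ with $|D|(e^{2\delta}-1)\le J-J_0$. By compactness and the uniform continuity of $\ln\theta_Q$, there is a finite set $\mathcal N\subset\mathcal C_D$ with the following property. For every conflict $\sigma$, some member of $\mathcal N$ matches the score $\int\ln\theta_Q(b\mid u)\,d\sigma_x(u)$ within $\delta$, for all $x\in D$, $Q\in\mathcal Q$ and $b$. Set $\tau=8\delta/(\ln p)^2$.

Suppose that $D$ receives $n$ samples, and let $\bar\ell_t=\sum_\sigma\nu_t(\sigma)\ell_t(\sigma)$. The scores lie in $[\ln p,0]$. Hoeffding's lemma therefore gives
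$$\frac1{\#\mathcal N}\sum_{\sigma\in\mathcal N}\exp\Bigl(\tau\sum_t\ell_t(\sigma)\Bigr)=\prod_t\sum_{\sigma\in\mathcal N}\nu_t(\sigma)e^{\tau\ell_t(\sigma)}\le\exp\Bigl(\tau\sum_t\bar\ell_t+\tau\delta n\Bigr).$$
With $A=(\#\mathcal N)^{1/\tau}$, we obtain for every sequence of observations
$$G_D\le A\,e^{2\delta n}\exp\sum_t\bar\ell_t.\tag{6}$$

Given the past and $x_t$, the bit $b_t$ has law $\theta_{Q_t}(\cdot\mid f(x_t))$. So the conditional expectation of $e^{\bar\ell_t}/\theta_{Q_t}(b_t\mid f(x_t))$ is exactly $1-j(\mu^{\nu_t}_{x_t},Q_t)$. By (5), its average over the uniform input $x_t\in D$ is at most $1-J/|D|$. Combining this with (6),
$$\mathbb E\Bigl[\frac{G_D}{L_D(f)}\Bigm|n\Bigr]\le A\bigl(e^{2\delta}(1-J/|D|)\bigr)^n.$$
Finally, $n$ is Poisson with mean $\lambda|D|/W$, so
$$\mathbb E\frac{G_D}{L_D(f)}\le A\exp\Bigl(\frac\lambda W\bigl(|D|(e^{2\delta}-1)-J\bigr)\Bigr)\le A\,e^{-\lambda J_0/W}.$$
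Up to translation, all choices depend only on the side lengths of $D$, on which facets are outer, and on the fixed side length of $K_D$. These range over a finite set that does not depend on $\varepsilon$. We take the largest of the resulting constants $A$.

*Property 4.* It suffices to show that the plausible values at $z$ lie in a closed unit ball. Suppose they do not. By Helly's theorem, some set of at most $m+1$ of them has a smallest enclosing ball of radius greater than $1$. The center of this ball is a convex combination of those values that lie on its boundary. Repeating a map with weight zero if necessary, we obtain plausible maps $h_0,\dots,h_m$ and weights $\alpha_i$ that form a conflict in every block $D$ in which $z$ is deep.

By the definition of $G_D$, we have $\prod_iL_D(h_i)^{\alpha_i}\le G_D$ for each of these blocks. Multiplying over $D$ contradicts the plausibility of all the $h_i$. □

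### A.5 Lower bounds

We prove Theorem 6. The mappings below stay within $O(\varepsilon)$ of $o=(\frac12,\dots,\frac12)$, so they respect the margin for small $\varepsilon$.

*Part (a).* Let $n$ be the largest integer below $C/(8(d+1)\varepsilon)$, and divide $[0,1]^d$ into $n^d$ congruent cubes $P$. For sign vectors $\xi_P\in\{\pm1\}^m$, put
$$f(x)=o+C\operatorname{dist}(x,\partial P)\,\xi_P/\sqrt m\qquad(x\in P).$$
This mapping is $C$-Lipschitz. The mean of $\operatorname{dist}(x,\partial P)$ over $P$ is $1/(2(d+1)n)$. If $\xi_P$ and $\xi'_P$ differ in a fraction $t$ of their entries, then $\|\xi_P-\xi_P'\|/\sqrt m=2\sqrt t\ge2t$. Hence two patterns that differ in at least a quarter of all $mn^d$ signs give mappings at mean distance at least $C/(4(d+1)n)>2\varepsilon$.

By the Gilbert–Varshamov bound, there are at least $\exp(mn^d/8)$ patterns with this pairwise separation. Draw one of them uniformly. An estimate with mean error at most $\varepsilon$ identifies it. Each sample conveys at most the capacity $\ln2+p\ln p+q\ln q\le\gamma^2$ of information about the pattern. By Fano's inequality, the success probability after $N$ samples is at most
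$$\frac{8(N\gamma^2+\ln2)}{mn^d}.$$
This is at most $1/2$ for a suitable $c_d'$ and small $\varepsilon$.

*Part (b).* Choose $\eta>0$ with $\vartheta:=(1+\eta)^{d+1}(1-\eta_0)<1$, and let $r=(1+\eta)\varepsilon/C$. For $i=1,\dots,n=\lfloor1/(2r)\rfloor$, let $z_i=((2i-1)r,0,\dots,0)$. The open balls of radius $r$ around these points are disjoint, and each meets the cube in volume $2^{1-d}\omega_dr^d$. For independent uniform signs $\xi_i$ and the first unit vector $e_1\in\mathbb R^m$, put
$$f(x)=o+Ce_1\sum_i\xi_i\,(r-\|x-z_i\|)_+.$$
This mapping is $C$-Lipschitz. Since $Cr>\varepsilon$, an estimate with uniform error at most $\varepsilon$ reveals every sign.

We strengthen the learner in two ways. First, it gets a Poisson number of samples with mean $(1+\eta)(1-\eta_0)N_\varepsilon/\Gamma_2$, which exceeds its budget with high probability. Second, for each input in ball $i$, it sees $\xi_i$ flipped independently with probability $p$. This lets it simulate the answer to any question: it uses the noisy sign if the true answer depends on $\xi_i$, and its own coin otherwise. For $p=0$, it can even compute $f(x)$.

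Let $\lambda=\vartheta\ln(1/\varepsilon)/\Gamma_2$. The numbers of correct and of flipped signs in a ball are independent Poisson variables with means $\lambda q$ and $\lambda p$, and different balls are independent. With $l=\lfloor\lambda\sqrt{pq}\rfloor$, Stirling's formula shows that the two numbers are equal with probability
$$P_{\rm tie}\ge e^{-\lambda}\frac{(\lambda^2pq)^l}{(l!)^2}=e^{-\lambda\Gamma_2+O(\ln\lambda)}=\varepsilon^{\vartheta+o(1)}.$$
For $p=0$, this is the probability that the ball is empty.

Given the observations, the signs are independent, and each sign with a tie is uniform. So the probability of finding all signs is at most $(1-P_{\rm tie}/2)^n$. This tends to $0$, because $n$ is of order $1/\varepsilon$ and $\vartheta<1$. □
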